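# LOW-RANK TENSOR HEAVY HITTERS FROM FEWER MEASUREMENTS THAN MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding the $\ell_2$ heavy hitters of a tensor with $q$ modes of dimension $d$ takes $\Theta(q\varepsilon^{-2}\log d)$ linear measurements. Existing sketches for rank-one tensors are no smaller, since they use the rank only to save time. We ask whether the factor $q$ is still needed when the decoder knows that the input has low rank. We show that it is not, and that the sketch can even have polynomially fewer rows than the tensor has modes. For rank-one tensors we give a sketch with $O((\varepsilon^{-2}+q^{0.631})\log(d/\varepsilon))$ rows, near-linear application time and polynomial decoding time. For an arbitrary sum of $r$ rank-one tensors, the same size suffices up to logarithmic factors and a polynomial in $r$. The factors may be any real vectors, and the terms may nearly cancel. All our measurements are Kronecker products, and we prove that every sketch of this kind needs $\Omega(\sqrt{q/\log q})$ rows, whatever its decoder or numerical precision.

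## 1 INTRODUCTION

A tensor with $q$ modes of dimension $d$ has $d^q$ entries and is rarely written out. Polynomial kernel features, product distributions and matrix products arrive instead as sums of rank-one tensors $x_1\otimes\cdots\otimes x_q$. A linear sketch $Sx$ summarizes such a tensor in a form that can be added across servers. A basic use of the summary is to find the heavy hitters, the entries with $|x_i|\ge\varepsilon\|x\|_2$.

For vectors in $\mathbb R^N$ and $\varepsilon\ge N^{-1/2+c}$, this takes $\Theta(\varepsilon^{-2}\log N)$ rows (Charikar et al., 2002; Price & Woodruff, 2011). For general tensors the answer is therefore $\Theta(q\varepsilon^{-2}\log d)$, and work on tensor sketches has aimed at reaching this size quickly. Recently, Anonymous (2026, Theorem 3.10) posed the problem specifically for rank-one tensors, and gave a sketch with $O(q\varepsilon^{-2}\log d)$ rows and application time $O(dq)$.

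There is a good reason to expect at least $q$ rows, up to logarithmic factors, even at rank one. A single heavy index contains $q\log d$ bits. One real number could hold all of them if the tensor had only one nonzero entry. But the other entries may carry a constant fraction of the norm, and they act as noise that wipes out the low-order digits of each measurement. This is how the lower bound for general vectors is proved.

The noise in a rank-one tensor is highly structured, however, which suggests a question: *does knowing that a tensor has low rank make its heavy-hitters sketch smaller, and must the size grow linearly with the number of modes?*

We show that low rank helps in two ways. The costs of accuracy and of the number of modes add rather than multiply, and the second cost is at most $q^{0.631}$. Each of our measurements is noisy on its own, but certain products and quotients of them are almost free of noise, and so can carry many bits. We first use this to locate the dominant index of a rank-one tensor, then to find all heavy hitters, and then to handle rank $r$. Lastly, we show that the exponent cannot go below $1/2$ for measurements of the type we use.

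## 2 Problem Formulation and Preliminaries

Throughout, $d\ge2$ and $0<\varepsilon\le1/2$. A sketch is a random linear map chosen independently of the input and known to the decoder. We count exact arithmetic operations, including logarithms. The notation $\widetilde O$ hides powers of $\log(dqr/\varepsilon)$.

**Recovery.** An $\varepsilon$-*recovery sketch* lets the decoder list $O(\varepsilon^{-2})$ indices, with values, that define a sparse tensor $\widetilde x$ satisfying $\|\widetilde x-x\|_\infty\le\varepsilon\|x\|_2$. The list must contain every heavy hitter. This solves the heavy-hitters problem and answers all point queries at once. We assume $x\ne0$.

**Rank.** A tensor has rank at most $r$ if it is a sum of $r$ real rank-one tensors. This is the situation when each of $r$ servers holds one rank-one tensor and a coordinator adds their sketches.

**Product measurements.** A *product measurement* is $\langle v_1\otimes\cdots\otimes v_q,x\rangle$ with $v_j\in\mathbb C^d$, where the pairing is bilinear. These are also called Kronecker or Khatri–Rao measurements. Each amounts to two real rows. On a rank-one tensor its value is $\prod_j\langle v_j,x_j\rangle$.

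**Spread and centers.** Let $x$ have rank one, scaled so that its factors are unit vectors. Let $a_j$ be a coordinate of $x_j$ of largest magnitude, and put $\eta_j=1-x_{j,a_j}^2$. The *spread* of $x$ is $\eta=\sum_j\eta_j$. Mode $j$ is *quiet* if $\eta_j\le10^{-6}$. A *center* of $x$ is an index $c\in[d]^q$ with $c_j=a_j$ in every quiet mode.

If $x$ has a heavy hitter, then $\prod_j(1-\eta_j)\ge\varepsilon^2$. Since $1-\eta_j\le e^{-\eta_j}$, this gives
$$\eta\le\ln\varepsilon^{-2}\qquad\text{and}\qquad x_{j,a_j}^2\ge\varepsilon^2e^{\eta-1}\quad\text{for all }j.\tag{1}$$

We use two standard tools.

**Fact 2.1** (TensorSketch; Pagh, 2013). *From $O(\varepsilon^{-2}\log(1/\delta))$ product measurements of any fixed tensor $x$, any fixed entry can be estimated to within $\varepsilon\|x\|_2/10$ with probability $1-\delta$. On a rank-one tensor the measurements take time $\widetilde O(q(d+\varepsilon^{-2})\log(1/\delta))$.*

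Indeed, take a CountSketch with $B=O(\varepsilon^{-2})$ buckets, hash $\sum_jh_j(i_j)\bmod B$ and sign $\prod_j\sigma_j(i_j)$. Its estimates have variance at most $\|x\|_2^2/B$, and the Fourier coefficients of its buckets are product measurements. A median of repetitions gives the claim.

**Fact 2.2** (Rudelson & Vershynin, 2015). *Let $g\in\mathbb R^d$ have independent entries uniform on $[-2,-1]\cup[1,2]$, written $g\sim\mathcal G$. For a unit vector $v$, we have $\mathrm E\langle g,v\rangle^2\le3$ and $\Pr[|\langle g,v\rangle|\le\theta]\le2\theta$.*

The cited theorem says that a unit-norm combination of independent variables with densities at most $K$ has density at most $\sqrt2K$.

### 2.1 Additional Related Work

Fast Euclidean embeddings for tensors were given by Ahle et al. (2020) and, in tensor-train form, by Cazeaux et al. (2026). They also estimate $\|x\|_2$, so we do not treat that task. Mahankali & Woodruff (2021) study tensor heavy hitters, and Li et al. (2021) and Swartworth & Woodruff (2024) treat $\ell_1$ estimation and sampling. These sketches are correct on all tensors, so the lower bounds for general vectors apply to them.

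Low-rank tensor recovery does use the rank in decoding (Forbes & Shpilka, 2012; Rauhut et al., 2017). It reconstructs the whole tensor, which takes $\Omega(dq)$ measurements. Meyer et al. (2025) prove lower bounds for well-conditioned product measurements of general tensors. Our lower bound concerns a different problem and assumes nothing about conditioning. We know of no earlier sketch that locates even one dominant entry of a rank-one tensor with $q^{1-\Omega(1)}$ rows.

Our main construction combines classical ideas. Multiplying over roots of unity is Graeffe's root-powering method. Reading a coefficient from many disjoint subcubes is Reed's (1954) decoding rule, and is the property behind PIR codes (Fazeli et al., 2015). Lindström's (1965) coin-weighing scheme also packs several bits into each of many coefficients indexed by subsets, in a noiseless setting. The lower bound borrows a leave-one-out leverage argument from Cohen et al. (2015), and uses integration by parts to control total variation as in Nourdin & Poly (2013).

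## 3 OUR RESULTS

We prove the key identity here and leave the remaining proofs to the appendix.

### 3.1 Reading Many Modes with Few Measurements

**Suppressing the noise.** Start with $d=2$. Call a factor $y_j=(y_{j,0},y_{j,1})$ *clear*, with bit $b$, if $y_j\ne0$ and $|y_{j,1-b}|\le|y_{j,b}|/4$. We want to read the bits of many clear factors. The identity
$$\prod_{\omega^t=1}(y_{j,0}-\omega c\,y_{j,1})=y_{j,0}^t-c^ty_{j,1}^t\tag{2}$$
shows that multiplying $t$ measurements lowers the relative noise from $1/4$ to $4^{-t}$. That leaves room for $t$ bits in one number. So far nothing is gained, since we paid $t$ measurements for them.

**Sharing the measurements.** The gain comes from letting many groups of $t$ modes use the same measurements. We index the measurements by a Boolean cube and give each group its own character of the cube. The noise from each group then has Fourier coefficient exactly zero at the character of every other group.

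**Lemma 3.1.** *Let $D$ be a positive multiple of $3$, and put $n=\binom D{D/3}$ and $t=2^{2D/3}$. Divide the modes of $y=y_1\otimes\cdots\otimes y_q\in(\mathbb R^2)^{\otimes q}$ into $n$ classes of at most $t$ modes each. There are $2^{D+1}$ product measurements which, provided none is zero, determine the bits of every class whose modes are all clear. They can be computed in time $O(3^DD^2)$.*

*Proof.* Label the classes by the sets $A\subseteq[D]$ of size $D/3$, and let $A(j)$ be the class of mode $j$. Give the modes of each class distinct weights $w_j\in\{2^{-1},\dots,2^{-t}\}$. For $u\in\{\pm1\}^D$ let $\chi_A(u)=\prod_{k\in A}u_k$. Let $\omega_A(u)$ depend only on the coordinates of $u$ outside $A$, and map their $t$ possible values bijectively to the $t$-th roots of unity. For every $u$ and every $s\in\{\pm1\}$, measure
$$Y_{u,s}=\prod_j\Big(y_{j,0}-\omega_{A(j)}(u)\,e^{\,s\chi_{A(j)}(u)w_j/t}\,y_{j,1}\Big).$$
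Then
$$\ln\left|\frac{Y_{u,1}}{Y_{u,-1}}\right|=\sum_j\chi_{A(j)}(u)\,\Delta_j\big(\omega_{A(j)}(u)\big),\qquad \Delta_j(\omega)=\ln\left|\frac{y_{j,0}-\omega e^{w_j/t}y_{j,1}}{y_{j,0}-\omega e^{-w_j/t}y_{j,1}}\right|.$$

The decoder multiplies this by $t\chi_A(u)$ and averages over $u$, obtaining a number $R_A$. If $A(j)\ne A$, there is some $k\in A(j)\setminus A$. Flipping $u_k$ negates $\chi_{A(j)}$ and changes neither $\chi_A$ nor $\omega_{A(j)}$, so mode $j$ contributes zero. By (2),
$$R_A=\sum_{j:A(j)=A}\ln\left|\frac{y_{j,0}^t-e^{w_j}y_{j,1}^t}{y_{j,0}^t-e^{-w_j}y_{j,1}^t}\right|.$$

Suppose mode $j$ is clear with bit $b_j$, and put $\rho=(y_{j,1-b_j}/y_{j,b_j})^t\in[0,4^{-t}]$. Its term equals
$$2b_jw_j\pm\ln\frac{1-e^{-w_j}\rho}{1-e^{w_j}\rho},$$
and the logarithm lies in $[0,2\rho]$. If the whole class is clear, then, as $t\ge4$,
$$\Big|R_A-2\sum_{j:A(j)=A}b_jw_j\Big|\le2t\,4^{-t}<2^{-t}.$$
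Rounding $R_A$ to the nearest multiple of $2^{1-t}$ recovers the sum exactly, and its binary digits are the $b_j$.

For the running time, index a table $F_0(v,s)$ by $v\in\{1,-1,*\}^D$ and $s=\pm1$. If the stars of $v$ form a class label $A$, let
$$F_0(v,s)=\prod_{j:A(j)=A}\big(y_{j,0}-\omega_A(v)e^{sw_j/t}y_{j,1}\big).$$
Set all other entries to $1$. Polynomial multiplication and the FFT fill the table in time $O(t\log^2t)$ per class, and $nt\le3^D$.

For $v$ with no star in its first $k$ places, set $F_k(v,s)=F_{k-1}(v,s)F_{k-1}(v',sv_k)$, where $v'$ is $v$ with a star in place $k$. Then $F_D(u,s)=Y_{u,s}$. This Yates-type recursion uses $O(\sum_k2^k3^{D-k})=O(3^D)$ multiplications. □

The number $nt$ is the largest term in the expansion of $(1+2)^D$, so $nt\ge3^D/(D+1)$. About $2^D$ measurements therefore read about $3^D$ modes, and $\log_32<0.631$. For example, $D=18$ reads more than $76$ million modes with $524{,}288$ measurements.

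To handle larger $d$, we encode each symbol by an error-correcting code and read one code bit per round. Assigning modes to classes at random limits the damage from modes that are not clear.

**Lemma 3.2.** *For $H\ge1$ and $0<\delta\le1/2$, there is a sketch with $O((q^{0.631}+H^2)\log(dH/\delta))$ product measurements that returns a center of any fixed rank-one tensor of spread at most $H$, with probability $1-\delta$. It can be applied in time $(dq+H^4)\operatorname{polylog}(dqH/\delta)$ and decoded in time $\operatorname{poly}(d,q,H,\log(1/\delta))$.*

### 3.2 Heavy Hitters

**Rank one.** A center can be wrong in $O(\log(1/\varepsilon))$ unknown modes. Running a CountSketch in every mode to repair it would bring back the product $q\varepsilon^{-2}$. Instead, quotients of product measurements give us a single CountSketch of the concatenated factors, each rescaled. Subtracting the center leaves a vector whose norm does not grow with $q$. From it we find a nearly largest entry, and a local search finds the remaining heavy hitters.

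**Theorem 3.3.** *For all $d,q,\varepsilon$, there is an $\varepsilon$-recovery sketch for rank-one tensors that uses*
$$O\big((\varepsilon^{-2}+q^{0.631})\log(d/\varepsilon)\big)$$
*product measurements and succeeds on each fixed input with probability at least $1-1/d$. It can be applied in time $\widetilde O(q(d+\varepsilon^{-2}))$ and decoded in time $\operatorname{poly}(d,q,1/\varepsilon)$.*

Consider the regime $\varepsilon\ge d^{-1/2+c}$ of Anonymous (2026). The size improves from $q\varepsilon^{-2}\log d$ to $(\varepsilon^{-2}+q^{0.631})\log d$. For $q\le\varepsilon^{-3.16}$ this is $O(\varepsilon^{-2}\log d)$, which is optimal because one mode already requires as much. Decoding is polynomial in $q$ rather than exponential. The earlier sketch is still faster to apply by logarithmic factors, and for constant $q$ its decoding time has better dependence on $d$.

**Higher rank.** Identity (2) fails for sums of rank-one tensors, and a heavy entry of a sum can be tiny in each of its terms. We show that every heavy index is nevertheless close to a center of some term. The decoder can then isolate enough rank-one tensors by taking linear combinations of measurements.

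**Theorem 3.4.** *For all $d,q,r,\varepsilon$, there is an $\varepsilon$-recovery sketch for tensors of rank at most $r$ that uses*
$$\widetilde O\big(r^2(\varepsilon^{-2}+q^{0.631})+r^4\big)$$
*product measurements and succeeds on each fixed input with probability at least $1-1/d$.*

No genericity or conditioning assumption is needed. We do not claim an efficient decoder for this theorem.

### 3.3 A Lower Bound

Since one measurement can be worth polynomially many bits, one might hope to remove the polynomial dependence on $q$ altogether. With product measurements this is impossible.

**Theorem 3.5.** *Suppose a randomized sketch with $m$ product measurements is a $1/4$-recovery sketch for rank-one tensors with success probability $2/3$, using any measurable decoder. Then $m=\Omega(\sqrt{q/\log q})$.*

After taking logarithms, each mode contributes a curve whose derivative is a rational function of degree $O(m)$. Such a curve can suppress the noise, relative to the signal, by a factor of at most $q^{O(m)}$. In $2m$ real dimensions this leaves $q^{O(m^2)}$ distinguishable outcomes.

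## 4 Scope and Open Problems

The saving in $q$ is in the number of linear measurements. The output has $q\log d$ bits, so no sketch can be sublinear in $q$ when measured in bits. Lemma 3.1 reads $O(t)$, or about $q^{0.42}$, significant bits of each measurement, and we assume that the rank bound holds exactly.

We have not determined the optimal exponent of $q$. For product measurements it lies between $1/2$ and $\log_32$. For unrestricted linear measurements we have no lower bound that grows with $q$.

## A RANK-ONE TENSORS

All decoders below commute with rescaling the input, so we assume $\|x_j\|_2=1$ for every $j$.

### A.1 Finding a Center

*Proof of Lemma 3.2.* Choose the least $D$ in Lemma 3.1 for which $nt\ge q$, $n\ge t$ and $n\ge10^6H$. Since $nt\ge3^D/(D+1)$, we have $n\ge t\ge2^{D/2}$ for all large $D$. Hence $2^D=O(q^{0.631}+H^2)$ and $3^D=O(q\log(2q)+H^4)$. Note also that $n^2\ge q$.

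Use $L=C\log(dH/\delta)$ rounds for a large constant $C$, and draw random functions $h_1,\dots,h_L:[d]\to\{0,1\}$. Except with probability $d^2e^{-L/8}\le\delta/2$, the codewords $(h_\ell(a))_\ell$ are at pairwise distance at least $L/4$. Fix such functions.

In round $\ell$, draw independent $g_j\sim\mathcal G$ and put
$$y_{j,b}=\sum_{a:h_\ell(a)=b}g_{j,a}x_{j,a}.$$
Assign the modes to the $nt$ places in the classes by a uniformly random injection, and apply Lemma 3.1 to $\bigotimes_jy_j$. The resulting measurements are product measurements of $x$, and they are almost surely nonzero.

Call mode $j$ *bad* in this round unless $y_j$ is clear with bit $h_\ell(a_j)$. The coordinates other than $a_j$ contribute to $y_j$ a vector of expected squared norm at most $3\eta_j$. If that vector has norm at most $1/8$ and $\eta_j\le1/2$, the mode is not bad, because $a_j$ contributes at least $1/\sqrt2$ in magnitude. So mode $j$ is bad with probability at most $200\eta_j$.

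The decoded bit of mode $j$ equals $h_\ell(a_j)$ unless its class contains a bad mode. Two given modes share a class with probability at most $1/n$. The bit is therefore wrong with probability at most
$$p_j=200(\eta_j+H/n),$$
independently across rounds.

Let $c_j$ be the symbol whose codeword is nearest to the decoded bits. It equals $a_j$ if fewer than $L/8$ bits are wrong. For a quiet mode $256p_j\le1/2$, so
$$\Pr[c_j\ne a_j]\le2^Lp_j^{L/8}=(256p_j)^{L/8}\le(256p_j)^2\,2^{2-L/8}.$$
Finally, $\sum_jp_j^2=O(H+qH^2/n^2)=O(H^2)$. A union bound over the quiet modes gives failure probability at most $\delta/2$. The application time follows from Lemma 3.1, and each decoding step takes polynomial time. □

### A.2 From a Center to a Large Entry

**Lemma A.1.** *There is a sketch with $O(\varepsilon^{-2}\log(dq))$ product measurements and the following property. Fix a rank-one tensor $x$ with $\|x\|_\infty\ge\varepsilon\|x\|_2$, and a center $c$ of $x$. Given $c$ and the sketch, one finds an index $b$ with $|x_b|\ge0.9\|x\|_\infty$, with probability $1-1/(4d)$. Application takes time $\widetilde O(q(d+\varepsilon^{-2}))$, and decoding takes polynomial time.*

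*Proof.* We describe one round. Draw independent $g_j\sim\mathcal G$, and define $z,z^c\in(\mathbb R^d)^q$ by
$$z_j=\frac{x_j}{\langle g_j,x_j\rangle},\qquad z^c_j=\frac{e_{c_j}}{g_{j,c_j}}.$$
For $v\in(\mathbb R^d)^q$ with entries in $\{0,\pm1\}$, a quotient of two product measurements gives
$$\frac{\prod_j\langle g_j+\tau v_j,x_j\rangle}{\prod_j\langle g_j,x_j\rangle}=\prod_j\big(1+\tau\langle v_j,z_j\rangle\big).$$
If $\tau\|z\|_1\le1$, subtracting $1$ and dividing by $\tau$ yields $\langle v,z\rangle$ to within $\tau\|z\|_1^2$.

Let $v$ range over the rows of an independent CountSketch with $B=C\varepsilon^{-2}$ buckets, for a large constant $C$. The decoder knows $z^c$. It subtracts the CountSketch of $z^c$, forms the usual coordinate estimates of $z-z^c$, and adds $z^c$ back. Call the result $\widehat z$.

We first bound $\|z-z^c\|_2$. Write $\langle g_j,x_j\rangle=g_{j,a_j}x_{j,a_j}+\xi_j$, so that $\mathrm E\,\xi_j^2\le3\eta_j$. We claim that for $\theta\le1/2$,
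$$\Pr[|\langle g_j,x_j\rangle|\le\theta]=O(\theta\eta_j).$$
For a mode that is not quiet, this is Fact 2.2. For a quiet mode, the event requires $|\xi_j|\ge1/4$, which has probability at most $48\eta_j$. Given $\xi_j$, the event has probability at most $2\theta$ over $g_{j,a_j}$. This proves the claim. So with probability $0.99$, all the denominators have magnitude $\Omega(1/(1+\eta))$.

In a quiet mode $c_j=a_j$, and direct calculation gives
$$\|z_j-z^c_j\|_2^2=\frac{\eta_j+\xi_j^2/g_{j,a_j}^2}{\langle g_j,x_j\rangle^2}.$$
There are at most $10^6\eta$ other modes, and each has $\|z_j-z_j^c\|_2^2\le2+2/\langle g_j,x_j\rangle^2$. Apply Markov's inequality to $\sum_j\xi_j^2$. With probability at least $0.95$,
$$\|z-z^c\|_2^2=O((1+\eta)^3)\qquad\text{and}\qquad\|z\|_1=O(q\sqrt d\,(1+\eta)).$$
By (1), we can fix $\tau$ to be an inverse polynomial in $dq/\varepsilon$ such that $\tau\|z\|_1\le1$ and $\tau\|z\|_1^2\le B^{-1/2}$ on this event.

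Now fix a mode $j$ and two symbols $a,a'$. Each of their CountSketch errors is at most $10\|z-z^c\|_2/\sqrt B$ with probability $0.99$. Also $|\langle g_j,x_j\rangle|\le10$ with probability $0.97$. Thus, with probability $0.9$, the numbers $\widehat z_{j,a}\langle g_j,x_j\rangle$ and $\widehat z_{j,a'}\langle g_j,x_j\rangle$ approximate $x_{j,a}$ and $x_{j,a'}$ to within
$$\gamma=O\big((1+\eta)^{3/2}/\sqrt B\big).$$
In that case, comparing $|\widehat z_{j,a}|$ with $|\widehat z_{j,a'}|$ identifies the larger of $|x_{j,a}|$ and $|x_{j,a'}|$ whenever they differ by more than $2\gamma$. Take majority votes over $O(\log(dq))$ independent rounds, breaking ties arbitrarily. With probability $1-1/(4d)$, all such comparisons are correct.

Let $b_j$ be a symbol that wins the most comparisons in mode $j$, as in Ajtai et al. (2016). Then $|x_{j,b_j}|\ge|x_{j,a_j}|-4\gamma$, since otherwise $a_j$ would beat $b_j$ and every symbol that $b_j$ beats. By (1), for $C$ large enough,
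$$\frac{4\gamma}{|x_{j,a_j}|}=O\left(\frac{(1+\eta)^{3/2}e^{-\eta/2}}{\sqrt C}\right)\le\frac1{100(1+\eta)}.$$
This forces $b_j=a_j$ whenever $\eta_j\le1/3$. There are at most $3\eta$ other modes, so
$$\frac{|x_b|}{\|x\|_\infty}\ge1-\frac{3\eta}{100(1+\eta)}\ge0.9.$$
Each round has $B+1$ measurements and takes time $O(q(d+B))$. □

### A.3 Listing the Heavy Hitters

*Proof of Theorem 3.3.* We use four independent sketches. The first is Lemma 3.2 with $H=\ln\varepsilon^{-2}$ and $\delta=1/(4d)$. The second is Lemma A.1. The last two are copies of Fact 2.1, whose failure probability is a small enough inverse polynomial in $dq/\varepsilon$.

Call two indices adjacent if they differ in exactly one mode. The decoder obtains an index $b$ from the first two sketches and starts with the list $\{b\}$. It repeatedly adds the unlisted neighbor of the list whose estimated magnitude under the third sketch is largest. It stops when the list has $\lceil3\varepsilon^{-2}\rceil$ indices or none remain. It then assigns values using the fourth sketch.

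The fourth sketch is independent of the list, so all listed values are within $\varepsilon/10$ with probability $1-1/(4d)$. It remains to show that the list contains every heavy hitter. Assume there is one. By (1), the spread is at most $H$, so $|x_b|\ge0.9\varepsilon$ with probability $1-2/(4d)$.

Put $G=\{i:|x_i|\ge0.9\varepsilon\}$ and $G'=\{i:|x_i|\ge0.7\varepsilon\}$, so $|G'|<3\varepsilon^{-2}$. The set $G$ is connected, because replacing any $i_j$ by $a_j$ never decreases $|x_i|$. With probability $1-1/(4d)$, the third sketch is accurate on $G'$ and all its neighbors.

Suppose the current list lies in $G'$ but does not contain $G$. It then has an unlisted neighbor in $G$, whose estimated magnitude is at least $0.8\varepsilon$. So the next index added also lies in $G'$. Since $|G'|<3\varepsilon^{-2}$, the list contains $G$ by the time the search stops.

The total number of measurements is
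$$O\big((q^{0.631}+\log^2(1/\varepsilon))\log(d/\varepsilon)+\varepsilon^{-2}\log(dq/\varepsilon)\big).$$
The term $\varepsilon^{-2}\log q$ is $O(\varepsilon^{-2}\log(1/\varepsilon))$ if $q\le\varepsilon^{-4}$, and $O(\sqrt q\log q)$ otherwise. This gives the stated size. The running times follow from those of the four parts. □

## B Tensors of Rank r

For a rank-one tensor $u$ and $J\subseteq[q]$, write $u_J=\bigotimes_{j\in J}u_j$. The first lemma limits what cancellation can do.

**Lemma B.1.** *Let $x\ne0$ lie in the span of at most $r$ rank-one tensors $u^{(s)}$ with unit factors, and suppose $|x_i|\ge\varepsilon\|x\|_2$. Then some $s$ satisfies*
$$\sum_j\Big(1-\big(u^{(s)}_{j,i_j}\big)^2\Big)\le H_r:=r\big(1+\ln(2r/\varepsilon^2)\big).$$

*Proof.* Suppose not, and put $\beta=\ln(2r/\varepsilon^2)$. Say that term $s$ values mode $j$ at $1-(u^{(s)}_{j,i_j})^2\le1$. We divide the modes by the moving-knife rule. Scan them in order, and as soon as some unserved term $s$ values the current piece at $\beta$ or more, give it that piece $P_s$. Every unserved term values the piece at less than $\beta+1$. Each term's total exceeds $r(\beta+1)$, so every term is served.

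Let $\Pi_s$ be the orthogonal projection onto tensors of the form $u^{(s)}_{P_s}\otimes(\cdot)$. The pieces are disjoint, so these projections commute. The projection $\Pi=I-\prod_s(I-\Pi_s)$ fixes every $u^{(s)}$, hence fixes $x$, and $\Pi\preceq\sum_s\Pi_s$. Therefore
$$\frac{x_i^2}{\|x\|_2^2}\le\|\Pi e_i\|_2^2\le\sum_s\prod_{j\in P_s}\big(u^{(s)}_{j,i_j}\big)^2\le re^{-\beta}<\varepsilon^2,$$
a contradiction. □

Next, a few modes suffice to tell the terms apart.

**Lemma B.2.** *Let $x^{(1)},\dots,x^{(k)}$ be linearly independent rank-one tensors. There is a set $J_0$ of at most $k-1$ modes such that the $x^{(s)}_J$ are linearly independent for every $J\supseteq J_0$.*

*Proof.* Let $V_J\subseteq\mathbb R^k$ be the span of the vectors $\big(\prod_{j\in J}\langle v_j,x_j^{(s)}\rangle\big)_s$ over all real $v_j$. Its dimension is the rank of the family $(x^{(s)}_J)_s$. Rescale the factors so that every $V_{\{j\}}$ contains the all-ones vector. Then $V_J$ increases with $J$.

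Start from $J_0=\emptyset$, where the dimension is $1$, and keep adding any mode that increases the dimension. This stops within $k-1$ steps. At that point $V_{J_0}$ is closed under coordinatewise multiplication by $V_{\{j\}}$ for all $j\notin J_0$. Hence $V_{J_0}=V_{[q]}=\mathbb R^k$. □

*Proof of Theorem 3.4.* Take a shortest decomposition $x=\sum_sx^{(s)}$. Its terms are linearly independent, so Lemma B.2 gives a set $J_0$.

Draw $T=\lceil er\ln(4dq)\rceil$ independent *blocks* $J\subseteq[q]$, each containing each mode independently with probability $1/r$. Call a block *good* if it avoids $J_0$. A block is good and contains a given $j\notin J_0$ with probability at least $1/(er)$. So with probability $1-1/(4d)$, the good blocks cover $[q]\setminus J_0$.

For each nonempty block $J$, contract the modes of $x$ outside $J$ with independent Gaussian vectors. Do this $r$ times, obtaining tensors $u_1,\dots,u_r$ on the modes in $J$. A product measurement of $u_k$ is a product measurement of $x$. By applying the same measurement to all the $u_k$, we learn its value on $u_\alpha=\sum_k\alpha_ku_k$ for every $\alpha\in\mathbb R^r$.

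We use the following fact twice. If the values of a polynomial map span a space of dimension at most $p$, then its values at $p$ independent Gaussian points almost surely span that space. By Lemma B.2 and this fact, for a good block the $u_k$ almost surely span $U_J=\operatorname{span}_s\{x_J^{(s)}\}$.

We next let the decoder recognize the $\alpha$ for which $u_\alpha$ has rank at most one. Split $J$ into two parts $P,P'$ in $\lceil\log_2q\rceil$ ways, according to the bits of the mode numbers. A tensor that factors across two partitions factors across their common refinement. So $u$ has rank at most one exactly when, for each split and all real rank-one tensors $v,v'$,
$$\langle v,u\rangle\langle v',u\rangle=\langle v_P\otimes v'_{P'},u\rangle\,\langle v'_P\otimes v_{P'},u\rangle.$$
For $u=u_\alpha$, these equations are quadratic forms in $\alpha$, which span a space of dimension at most $r^2$. Thus $r^2$ Gaussian pairs $(v,v')$ per split almost surely give an equivalent system. This takes $O(r^3\log(2q))$ product measurements per block.

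By a fixed semialgebraic rule, the decoder picks at most $r$ solutions $\alpha$ whose span contains all solutions. For a good block, $U_J$ is spanned by rank-one tensors, so the chosen $u_\alpha$ span $U_J$.

Now apply one independent copy of Lemma 3.2, with $H=H_r$ and $\delta=1/(4drT)$, to all the $u_k$. The decoder runs it on each chosen $u_\alpha$ and obtains at most $r$ strings in $[d]^J$. With probability $1-1/(4d)$, over all blocks, every chosen nonzero $u_\alpha$ of spread at most $H_r$ yields one of its centers.

Let $i$ be a heavy hitter and $J$ a nonempty good block. Fixing the modes outside $J$ to their values in $i$ gives a slice of $x$. This slice lies in $U_J$ and has $i_J$ as a heavy hitter. By Lemma B.1, some chosen $u_\alpha$ satisfies the inequality of that lemma at $i_J$. Its spread is then at most $H_r$. In all but $10^6H_r$ modes the summand is at most $10^{-6}$, so the mode is quiet and its largest coordinate is $i_j$. Hence $i_J$ is within Hamming distance $10^6H_r$ of one of the block's strings.

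Let $\mathcal I$ be the set of all indices that have this last property on every block of some subfamily covering all but at most $r$ modes. The decoder knows $\mathcal I$, which contains every heavy hitter, and
$$\log|\mathcal I|=O\big(T\log(2r)+TH_r\log(dq)+r\log d\big)=\widetilde O(r^2).$$
An independent copy of Fact 2.1 with $\widetilde O(r^2\varepsilon^{-2})$ measurements is accurate on all of $\mathcal I$ with probability $1-1/(4d)$. Output the $\lceil3\varepsilon^{-2}\rceil$ estimates of largest magnitude. Any index ranked above a heavy hitter has true magnitude at least $0.8\varepsilon\|x\|_2$, so every heavy hitter is output.

The blocks use $\widetilde O\big(T(r^3+r(q^{0.631}+H_r^2))\big)=\widetilde O(r^2q^{0.631}+r^4)$ measurements, which completes the proof. □

## C The Lower Bound

We may assume that $q$ is large and $1\le m^2\le q/10^6$. Put $e(s)=(1-s)e_1+se_2$. Choose a uniformly random set $F$ of $\lfloor q/2\rfloor$ modes, and let
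$$x_j=e(\theta_j)\quad(j\in F),\qquad x_j=e(b_j+\delta_j)\quad(j\notin F).$$
Here the $b_j$ are uniform bits, the $\theta_j$ and $\delta_j$ are uniform on $[0,1/q]$, and all are independent.

One entry of $x$ has magnitude at least $0.98\|x\|_2$, all others have magnitude at most $0.2\|x\|_2$, and the index of that entry determines $b$. So $1/4$-recovery finds $b$. By averaging, we fix the sketch and the decoder's coins. We also reveal $F$ and $\delta$ to the decoder.

The $k$-th measurement of $\bigotimes_je(s_j)$ is $\prod_j\ell_{kj}(s_j)$, where the $\ell_{kj}$ are complex affine functions. Discard measurements that vanish identically. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and for real $s$ put
$$T_j(s)=\big(\ell_{kj}'(s)/\ell_{kj}(s)\big)_k\in\mathbb R^{2m}.$$
If $\ell_{kj}$ is constant, its two coordinates are zero. If it has a root $z$, they are
$$\frac12\Big(\frac1{s-z}+\frac1{s-\bar z}\Big)\qquad\text{and}\qquad\frac1{2\mathrm i}\Big(\frac1{s-z}-\frac1{s-\bar z}\Big).\tag{3}$$
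These formulas extend $T_j$ to complex $s$. Let $Q_j(s)=\prod_z(s-z)(s-\bar z)$, with one factor for each nonconstant $\ell_{kj}$, and call its roots the *poles* of mode $j$. Then $Q_jT_j$ is a vector of polynomials of degree less than $2m$.

Define $M(\theta)=\sum_{j\in F}(\log\ell_{kj}(\theta_j))_k$, using branches that are continuous between real poles. Thus $\partial_jM=T_j(\theta_j)$. For $w\in\mathbb R^{2m}$ let
$$N_\theta(w)=\min\Big\{\|X\|_2:X\in\mathbb R^F,\ \sum_{j\in F}X_jT_j(\theta_j)=w\Big\},$$
with value $\infty$ if there is no solution. This measures how far the noise must move, to first order, to imitate a shift by $w$.

### C.1 Small Shifts Are Hidden by the Noise

**Lemma C.1.** *Fix $F$ and $w$. If $N_\theta(w)\le\tau:=q^{-4}$ with probability at least $0.98$, then $M(\theta)$ and $M(\theta)+w$ are within total variation distance $0.05$.*

*Proof.* The linear system defining $N_\theta(w)$ has rational coefficients and is solvable on a set of positive measure, so it is solvable almost everywhere. Keep a maximal generically independent set of its equations, $AX=w_0$. The least-norm solution is $X(\theta)=A^\top(AA^\top)^{-1}w_0$ almost everywhere. It is rational, of degree $O(m^2)$ in each variable.

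Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Let $\phi_j:[0,1/q]\to[0,1]$ be smooth, vanish near the endpoints and the real poles, and have total variation $O(m)$. We can make $\phi_j$ equal $1$ outside an arbitrarily small set. Put
$$\psi(\theta)=\chi\big(\|X(\theta)\|_2^2/\tau^2\big)\prod_j\phi_j(\theta_j),$$
with the $\phi_j$ chosen so that $\mathrm E(1-\psi)\le0.03$.

Almost every line parallel to axis $j$ splits into $O(m^2)$ intervals on which both $X_j$ and $\|X\|_2^2$ are monotone. Also $|X_j|\le2\tau$ wherever $\psi\ne0$. On such a line, $\psi X_j$ is therefore Lipschitz and has total variation $O(\tau m^2)$. It vanishes near the endpoints and near the singularities of $M$.

Let $f:\mathbb R^{2m}\to[0,1]$ be smooth and compactly supported. Since $w=\sum_jX_j\partial_jM$, integration by parts gives
$$\frac{d}{d\lambda}\mathrm E[\psi f(M+\lambda w)]=\sum_j\mathrm E\big[\psi X_j\,\partial_j\big(f(M+\lambda w)\big)\big]=-\sum_j\mathrm E\big[\partial_j(\psi X_j)\,f(M+\lambda w)\big].$$
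There are at most $q$ terms and each $\theta_j$ has density $q$. So this derivative is $O(\tau m^2q^2)=O(1/q)$ in absolute value. Integrating over $\lambda\in[0,1]$ gives $|\mathrm Ef(M+w)-\mathrm Ef(M)|\le0.03+O(1/q)$. Such functions $f$ determine total variation distance. □

### C.2 A Bit Cannot Be Much Larger Than the Noise

Say that $j\notin F$ is *separated* if $\delta_j$ and $1+\delta_j$ are at distance at least $\rho_0=1/(100mq)$ from its poles. Say that $\theta$ *dominates* $j$ if $N_\theta(T_j(s))\le1$ for at least half of all $s\in[0,1/q]$.

**Lemma C.2.** *For each separated mode $j$ there is a vector $w_j\in\mathbb C^m$, independent of $\theta$, such that $\ell_{kj}(1+\delta_j)=\pm e^{w_{j,k}}\ell_{kj}(\delta_j)$ for every $k$. Whenever $\theta$ dominates $j$, we have $N_\theta(w_j)\le q^{Cm}$ for an absolute constant $C$.*

*Proof.* Join $\delta_j$ to $1+\delta_j$ by two segments that meet at $1/2+\mathrm ih$, where $h\in[0,1]$. Each pole is at distance at least $\rho_0$ from both endpoints. For $\rho<\rho_0$, it therefore comes within $\rho$ of the path only for a set of $h$ of measure $O(\rho/\rho_0)$. So some such path $\Gamma$ stays at distance $\rho=\Omega(\rho_0/m)$ from all the poles.

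Let $w_j\in\mathbb R^{2m}$ be the coordinatewise real part of $\int_\Gamma T_j(s)\,ds$. For a root $z$, the integral $\Lambda=\int_\Gamma ds/(s-z)$ is a logarithm of $\ell_{kj}(1+\delta_j)/\ell_{kj}(\delta_j)$. The integral for $\bar z$ is $\bar\Lambda+2\pi\mathrm i\nu$ for some integer $\nu$. By (3), $w_{j,k}=\Lambda-\pi\mathrm i\nu$, which proves the first claim.

If $\theta$ dominates $j$, we can greedily choose $s_1,\dots,s_{2m}\in[0,1/q]$, pairwise at least $1/(8mq)$ apart, with $N_\theta(T_j(s_p))\le1$. Lagrange interpolation of $Q_jT_j$ gives
$$T_j(s)=\sum_{p=1}^{2m}\frac{Q_j(s_p)}{Q_j(s)}\Big(\prod_{p'\ne p}\frac{s-s_{p'}}{s_p-s_{p'}}\Big)T_j(s_p).$$
On $\Gamma$, each coefficient has magnitude at most $(1+3/\rho)^{2m}(24mq)^{2m}=q^{O(m)}$. Integrating and taking real parts writes $w_j$ as a real combination of the $T_j(s_p)$ with coefficients of size $q^{O(m)}$. The triangle inequality for $N_\theta$ finishes the proof. □

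### C.3 Counting Distinguishable Messages

*Proof of Theorem 3.5.* Take any finite family of vectors in $\mathbb R^{2m}$. We claim that all but at most $4m$ of them are combinations of the others with coefficient vector of norm at most $1$. To see this, let $\Pi$ project onto the row space of the matrix having these columns, so $\operatorname{tr}\Pi\le2m$. If $\Pi_{jj}\le1/2$, the linear dependency $(I-\Pi)e_j$ expresses column $j$ with squared coefficient norm $\Pi_{jj}/(1-\Pi_{jj})\le1$.

Choose a uniform $j\notin F$ and a uniform $s\in[0,1/q]$. Given the set $F\cup\{j\}$ and its parameter values, $j$ is a uniform element of that set. Hence $\Pr[N_\theta(T_j(s))>1]\le8m/q$. It follows that $\theta$ fails to dominate $j$ with probability at most $16m/q$.

Given $F$ and $\delta$, call $j\notin F$ *covered* if it is separated and is dominated with probability at least $1-1/(100m)$ over $\theta$. The poles of a mode have at most $m$ distinct real parts, so separation fails with probability at most $0.04$. By Markov's inequality, a uniform $j\notin F$ is uncovered with probability at most $0.04+1600m^2/q\le0.05$. Thus, with probability at least $0.9$, at least $q/4$ modes are covered. Fix such $F$ and $\delta$, and reveal the bits of the uncovered modes.

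Call the remaining bits $b$ the *message*. By Lemma C.2, the $k$-th measurement is
$$\kappa_k\,\sigma_k(b)\exp\big(M(\theta)_k+W(b)_k\big),\qquad W(b)=\sum_{j\text{ covered}}b_jw_j,$$
where $\kappa_k$ is fixed and $\sigma_k(b)\in\{\pm1\}$.

Among the $w_j$ of covered modes, choose a basis of their real span with maximum volume. It has at most $2m$ vectors. By Cramer's rule, each such $w_j$ has coordinates in $[-1,1]$ in this basis, so $W(b)$ has coordinates in $[-q,q]$. With probability at least $0.98$ over $\theta$, every basis vector has $N_\theta\le q^{Cm}$.

Group the messages by their sign vector $\sigma(b)$ and by the coordinates of $W(b)$, rounded down to multiples of $q^{-4-Cm}/(2m)$. There are $q^{O(m^2)}$ groups. Two messages in one group satisfy $N_\theta(W(b)-W(b'))\le q^{-4}$ with probability at least $0.98$. By Lemma C.1, their measurement distributions are within total variation distance $0.05$.

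Compare each message with a fixed representative of its group. The decoder's success probabilities over a group of $g$ messages then sum to at most $1+0.05g$. There are at least $2^{q/4}$ messages, so
$$\frac23\le0.1+0.05+q^{O(m^2)}2^{-q/4}.$$
This forces $m^2\log q=\Omega(q)$. □
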